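\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}

\title{Non-Convex Split Feasibility Problems:\\ Convergence of the CQ Algorithm to Local Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For semi-algebraic sets, bounded sequences of the CQ Algorithm are known to converge to critical points. We show that for generic data the boundedness assumption can be dropped and critical points can be replaced by local minimizers. Given any two closed semi-algebraic sets, and an affine mapping outside an algebraic hypersurface, every CQ sequence converges linearly. With an arbitrarily small damping, the limit is a local minimizer for almost every starting point. With constant damping, a logarithmic number of iterations suffices to approach one with high probability. No convexity or regularity of the sets is needed. For a class of sets that includes the matrices of bounded rank, the undamped algorithm also converges to local minimizers. An example shows that in general the damping cannot be omitted.
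\end{abstract}

\section{Introduction}
The \emph{Split Feasibility} (SF) Problem goes back to Censor and Elfving \cite{CE}. Given non-empty closed sets $C\subseteq\R^n$ and $Q\subseteq\R^m$, a matrix $A\in\R^{m\times n}$ and a vector $b\in\R^m$, the task is to
\begin{equation}\label{SF}
\text{find } x\in C \text{ with } Ax-b\in Q .
\end{equation}
The vector $b$ is usually absorbed into $Q$. We keep it visible and call $(A,b)$ the \emph{data}. Neither set is assumed convex. With $\delta_D$ and $d_D$ denoting the indicator and distance functions of a set $D$, two standard models of \eqref{SF} are
\[
\min_{x,u}\Big\{F_1(x,u):=\delta_C(x)+\delta_Q(u)+\tfrac12\norm{Ax-b-u}^2\Big\},
\qquad
\min_{x\in C}\Big\{f(x):=\tfrac12 d_Q^2(Ax-b)\Big\}.
\]
The second arises from the first by minimizing over $u$. Hence a local minimizer of $f$ on $C$, paired with an optimal $u$, is a local minimizer of $F_1$.

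The basic method for these models is Byrne's CQ Algorithm \cite{Byrne}. Gibali, Sabach and Voldman \cite[Section 3.1]{GSV} proved the following result about it. If $C$ and $Q$ are semi-algebraic and the generated sequence $(x^k,u^k)$ is bounded, then $x^k$ converges, and its limit forms a critical point of $F_1$ with every limit point of $u^k$. Here boundedness is an assumption on the output of the algorithm. Criticality is also a weak conclusion, since even a local maximizer can be critical.

Our goal is to remove the assumption and to strengthen the conclusion. Neither is possible for all data, but both are possible for \emph{generic} data. By this we mean all data outside the zero set of a non-zero polynomial that depends only on $C$ and $Q$. In particular, any data become generic with probability one after an arbitrarily small Gaussian perturbation. The following table summarizes Theorem \ref{T:main}.

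\begin{center}\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Setting & Damping & Starting point & Guarantee & Reference\\ \hline
Bounded sequence & none & every & critical point & \cite{GSV}\\ \hline
Generic $A$, every $b$ & optional & every & critical point & part (i)\\ \hline
Generic $(A,b)$ & optional & every & linear rate for $(x^k,u^k)$ & part (ii)\\ \hline
Generic $(A,b)$ & arbitrarily small & almost every & local minimizer & parts (iii), (iv)\\ \hline
Generic $(A,b)$ and step, & none & almost every & local minimizer & part (v)\\
$C$ non-collapsing & & & & \\ \hline
\end{tabular}
\end{center}

Chen, Pong, Tan and Zeng \cite{CPTZ} obtain boundedness from the condition $C^\infty\cap A^{-1}Q^\infty=\{0\}$ on the horizon cones. They also derive local rates when $d_Q^2$ is smooth at the limit. Their condition may fail for every $A$, for example if $C$ contains a subspace of dimension greater than $m$. We replace it by a weaker transversality condition at infinity, which holds generically for all pairs of semi-algebraic sets. A related genericity result, on the closedness of images, appears in \cite{DJP}.

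As for the quality of the limit, the Projected Gradient Method on a general closed set has first-order guarantees \cite{OW}. It can converge to a strict saddle with positive probability \cite{NLR}, in contrast with smooth unconstrained methods \cite{Lee}. The closest positive result that we know is due to Davis and Drusvyatskiy \cite{DD}. They prove that sufficiently damped proximal methods, randomly initialized, converge only to local minimizers of generic \emph{weakly convex} semi-algebraic problems. For subgradient methods with injected noise, Clarke regularity is enough \cite{DDJ}; see \cite{Li} for negative results on general semi-algebraic functions. These assumptions exclude our problem: $\delta_C$ is weakly convex only if $C$ is convex, and $f$ can have concave kinks. To the best of our knowledge, convergence to local minimizers has not been proved before for general semi-algebraic $C$ and $Q$.

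We borrow several ideas. Pulling back a null stable set comes from \cite{Lee}, and using damping for this purpose comes from \cite{DD}. Our dimension counts follow the approach of \cite{DL,DIL15,DIL16}, and our energy is a version of the forward-backward envelope \cite{TSP}. The difficulty here is that the iteration is set-valued, discontinuous and not injective. We overcome it through the monotonicity of projections, which holds for every closed set.

Section \ref{S:alg} presents the algorithm and three examples that limit what can be proved. Section \ref{S:conv} contains the main theorem and its proof. Section \ref{S:multi} treats multiple sets.

\section{The CQ Algorithm for the SF Problem}\label{S:alg}
\subsection{The Damped CQ Algorithm}
Let $P_D(y)$ be the set of nearest points to $y$ in a closed set $D$. We study the following scheme, in which ties may be broken arbitrarily.
\medskip

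\noindent\fbox{\parbox{0.97\textwidth}{\textbf{Algorithm 1 - Damped CQ Algorithm}\\
\textbf{Initialization:} Take $x^0\in\R^n$, $\tau>\norm{A}^2$, $\underline\alpha>0$ and numbers $\alpha_k\in[\underline\alpha,1]$.\\
\textbf{General Step:} For $k\ge0$,
\begin{align}
u^k&\in P_Q(Ax^k-b),\label{stepu}\\
z^k&\in P_C\big(x^k-\tau^{-1}A^T(Ax^k-b-u^k)\big),\label{stepz}\\
x^{k+1}&=(1-\alpha_k)x^k+\alpha_kz^k.\nonumber
\end{align}}}
\medskip

For $\alpha_k\equiv1$ this is the CQ Algorithm, that is, Algorithm 4 of \cite{GSV} with the penalty parameter normalized to one. In the convex setting the damped version is a classical Krasnosel'skii--Mann iteration \cite{Xu}. Note that $\alpha_k$ may tend to $1$ arbitrarily fast.

A triple $(x,u,z)$ related as in \eqref{stepu} and \eqref{stepz} is called a \emph{step}. For a step we write
\[
p=Ax-b-u,\qquad s=z-x,\qquad v=-A^Tp-\tau s,
\]
so that
\begin{equation}\label{normals}
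u\in P_Q(u+p),\qquad z\in P_C(z+v/\tau).
\end{equation}
We call $x$ a \emph{fixed point} if $(x,u,x)$ is a step for some $u$. By \eqref{normals}, the pair $(x,u)$ is then critical for $F_1$, in the sense of the limiting subdifferential.

\subsection{Three Obstructions}
The first two examples show that some data must be excluded.

\begin{exam}[Escape]
Let $C=\{(t,1/t):t>0\}$, $Q=\{0\}$, $A=(0\;\,1)$ and $b=0$. A non-zero vertical vector is never normal to $C$, so there is no fixed point. By Proposition \ref{P:all} below, every sequence is unbounded.
\end{exam}

\begin{exam}[An attracting non-minimizer]
Let $C=\R$, $Q=\{(0,1),(-1,0)\}$, $Ax=(x,0)$ and $b=0$. Then $f(x)=\frac12\min\{x^2+1,(x+1)^2\}$. Every $x^0>0$ gives $x^{k+1}=(1-\alpha_k/\tau)x^k\to0$, and $0$ is not a local minimizer.
\end{exam}

The third example shows that generic data alone do not suffice.

\begin{exam}[Robust convergence to a maximizer]\label{E:max}
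Let $C=\{0\}\cup\{x\in\R^2:\norm x=3/2\}$ and $Q=\{0\}\subset\R$. Take any $(A,b,\tau^{-1},x^0)$ close to $((1\;\,0),\,1,\,0.9,\,(-9,0))$, and put $\bar x=\frac32A^T/\norm A$. This is a strict local maximizer of $f$ on $C$.

Run the undamped algorithm. The first point projected onto $C$ is close to $0$, so $x^1=0$. The second is a positive multiple of $A^T$ of norm close to $0.9$, so $x^2=\bar x$. The third is a positive multiple of $A^T$ of norm close to $1.05$, so $x^3=\bar x$. Thus the algorithm stops at a local maximizer for an open set of data, step sizes and starting points.

With damping and the particular start $x^0=0$, all iterates lie in $[0,\bar x]$ and $z^k=\bar x$, so again $x^k\to\bar x$. Some starting points must therefore be excluded as well.
\end{exam}

\section{Convergence Analysis}\label{S:conv}
A set is \emph{semi-algebraic} if it is a finite union of solution sets of finite systems of polynomial equations and inequalities. A map is semi-algebraic if its graph is. We use the following standard facts \cite{BCR,vdD}, in which all sets and maps are semi-algebraic.
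\begin{itemize}
\item Sets defined from such objects by first-order formulas are semi-algebraic. A subset of $\R$ is a finite union of points and intervals.
\item A subset of $\R^l$ is Lebesgue null if and only if it has empty interior, if and only if its dimension is less than $l$. It then lies in the zero set of a non-zero polynomial.
\item We have $\dim(\overline S\setminus S)<\dim S$ for $S\neq\emptyset$. A set covered by countably many sets of dimension at most $j$ has dimension at most $j$.
\item If all non-empty fibers of a map have dimension at most (at least) $j$, then the dimension of its domain is at most (at least) $j$ plus that of its image. The points whose fiber has a given dimension form a semi-algebraic set. The finite fibers have uniformly bounded cardinality.
\item A function on $\R^l$ is analytic outside a closed semi-algebraic null set.
\end{itemize}

\begin{defi}
\begin{itemize}
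\item[(i)] A point $x^*\in C$ is a \emph{strong local minimizer} if $f(x)\ge f(x^*)+c\norm{x-x^*}^2$ for some $c>0$ and all $x\in C$ near $x^*$.
\item[(ii)] The set $C$ is \emph{non-collapsing} if it contains a connected, semi-algebraic, embedded analytic manifold $C_0$ such that $P_C(y)\subseteq C_0$ for almost every $y\in\R^n$.
\end{itemize}
\end{defi}

Affine subspaces, spheres of positive dimension and connected Stiefel manifolds are non-collapsing. So is the singular set of $n_1\times n_2$ matrices of rank at most $r<\min\{n_1,n_2\}$, with $C_0$ the matrices of rank exactly $r$.

\begin{theo}[Global Convergence to Local Minimizers]\label{T:main}
Let $C$ and $Q$ be non-empty closed semi-algebraic sets, and consider Algorithm 1.
\begin{itemize}
\item[\rm(i)] For all data, either $\norm{x^k}\to\infty$, or $\sum_k\norm{x^{k+1}-x^k}<\infty$ and the limit $x^*$ forms a critical point of $F_1$ with every limit point of $u^k$. For generic $A$ and every $b$, the first alternative never occurs.
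\end{itemize}
Moreover, the following hold for generic $(A,b)$.
\begin{itemize}
\item[\rm(ii)] Every sequence $(x^k,u^k)$ converges R-linearly. The limit $x^*$ solves \eqref{SF} or belongs to a finite set determined by $C,Q,A,b$.
\item[\rm(iii)] If $\alpha_k<1$ for all $k$, then for almost every $x^0\in\R^n$ the limit $x^*$ solves \eqref{SF} or is a strong local minimizer.
\item[\rm(iv)] Let $\alpha_k\equiv\alpha<1$ and let $x^0$ be uniformly distributed in a ball. There is a constant $K$ with the following property for all $\varepsilon,\beta\in(0,1/2)$. With probability at least $1-\beta$, some $x^k$ with $k\le K\log(1/(\varepsilon\beta))$ is within distance $\varepsilon$ of a solution or of a strong local minimizer.
\item[\rm(v)] If $C$ is non-collapsing, then for all but finitely many $\tau$ the conclusion of {\rm(iii)} also holds for $\alpha_k\equiv1$.
\end{itemize}
\end{theo}

The excluded data do not depend on $\tau$, $\alpha_k$ or $x^0$. The constant in (iv) depends on the problem, the parameters and the ball. We make no claim about its growth with the dimension; compare \cite{Du}. Below, $c$ and $K$ are positive constants that may change from line to line.

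\subsection{Convergence for Arbitrary Data}
Put $M=\tau I-A^TA\succ0$, write $\norm s_M^2=\ip{Ms,s}$, and define
\[
\Psi(x,u,z)=\delta_Q(u)+\delta_C(z)+\tfrac12\norm{Az-b-u}^2+\tfrac12\norm{z-x}_M^2 .
\]
The \emph{energy} of a step is
\begin{equation}\label{energy}
E=\Psi(x,u,z)=\tfrac12\norm{p+As}^2+\tfrac12\norm s_M^2=f(x)+\ip{A^Tp,s}+\tfrac\tau2\norm s^2 .
\end{equation}
The last expression shows that $z$ minimizes $\Psi(x,u,\cdot)$. The one before it is a positive definite form in $(p,s)$, so
\begin{equation}\label{equiv}
c(\norm p^2+\norm s^2)\le E\le K(\norm p^2+\norm s^2).
\end{equation}
We write $E_k,p^k,s^k$ for these quantities at iteration $k$.

\begin{lemm}\label{L:descent}
For all $k$ we have $E_{k+1}\le E_k-\frac12\underline\alpha\norm{s^k}_M^2$.
\end{lemm}
\begin{proof}
The function $\ell(x)=\norm{Ax-b-u^{k+1}}^2-\norm{Ax-b-u^k}^2$ is affine. By \eqref{stepu},
\[
\ell(x^k)\ge0\ge\ell(x^{k+1})=(1-\alpha_k)\ell(x^k)+\alpha_k\ell(z^k).
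\]
Hence $\ell(z^k)\le0$. Since $z^k-x^{k+1}=(1-\alpha_k)s^k$, we obtain
\[
E_{k+1}\le\Psi(x^{k+1},u^{k+1},z^k)=E_k+\tfrac12\ell(z^k)-\tfrac12\alpha_k(2-\alpha_k)\norm{s^k}_M^2. \qedhere
\]
\end{proof}

The next proposition extends the result of \cite{GSV} to damped sequences. Given Lemma \ref{L:descent}, it follows by the usual Kurdyka--\L ojasiewicz (KL) argument \cite{ABS,BST}.

\begin{prop}\label{P:all}
If $\norm{x^k}\not\to\infty$, then $x^k$ has finite length. Its limit $x^*$ is such that $(x^*,u^*,x^*)$ is a step for every limit point $u^*$ of $u^k$.
\end{prop}
\begin{proof}
By Lemma \ref{L:descent}, $E_k$ decreases to some $E_*\ge0$ and $s^k\to0$. If $E_k=E_*$ for some $k$, then $x^k$ is eventually constant. Assume otherwise, and let $\bar x$ be a limit point of $x^k$.

By \eqref{normals}, $(-Ms,-As,0)\in\partial\Psi(x,u,z)$ at every step. The steps with $\norm{x-\bar x}\le1$ form a compact set on which $E$ is continuous. Let $\mathcal K$ be its subset where $E=E_*$. The uniformized KL inequality \cite[Lemma 6]{BST} provides a continuous, concave, increasing function $\varphi$ with $\varphi(0)=0$ such that
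\[
\varphi'(\Psi-E_*)\operatorname{dist}(0,\partial\Psi)\ge1
\]
at all points near $\mathcal K$ where $\Psi-E_*$ is positive and small. Together with Lemma \ref{L:descent}, this gives
\[
\norm{x^{k+1}-x^k}\le\norm{s^k}\le K\big(\varphi(E_k-E_*)-\varphi(E_{k+1}-E_*)\big)
\]
for all large $k$ with $\norm{x^k-\bar x}\le1$. Choose a large $k$ with $\norm{x^k-\bar x}+K\varphi(E_k-E_*)<1$. By induction, the later iterates stay within distance $1$ of $\bar x$, and their total length is finite. The last assertion holds because the set of steps is closed.
\end{proof}

\subsection{Regularity of Generic Data}
Let $D\subseteq\R^l$ be non-empty, closed and semi-algebraic. Fix a closed semi-algebraic null set $\Sigma_D$ outside which $d_D^2$ is analytic. Outside $\Sigma_D$, the projection is single-valued and is the gradient of the convex function $\frac12\norm y^2-\frac12d_D^2(y)$. Its derivative $P_D'(y)$ is therefore symmetric and positive semidefinite. Differentiating $d_D^2(y)=\norm{y-P_D(y)}^2$ gives
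\begin{equation}\label{kernel}
P_D'(y)\,(y-P_D(y))=0\qquad(y\notin\Sigma_D).
\end{equation}
If $C$ is non-collapsing, we enlarge $\Sigma_C$ so that $P_C(y)\in C_0$ for all $y\notin\Sigma_C$. We will also use the elementary implication
\begin{equation}\label{shrink}
z\in P_D(z+tv),\ \ 0<t'<t\quad\Longrightarrow\quad P_D(z+t'v)=\{z\}.
\end{equation}
Consider the proximal normal bundle, its version at infinity, and two exceptional parts of it:
\begin{align*}
\N_D&=\{(z,v): z\in P_D(z+tv)\text{ for some }t>0\},\\
\N_D^\infty&=\{\lim_j(\epsilon_jz_j,v_j):(z_j,v_j)\in\N_D,\ \epsilon_j\downarrow0\},\\
\N_D^0&=\{(z,v)\in\N_D: z+tv\in\Sigma_D\text{ for all small }t>0\},\\
\N_D^1&=\{(z,v): z\in P_D(z+v),\ z+v\in\Sigma_D\}.
\end{align*}
All four sets are semi-algebraic.

\begin{lemm}\label{L:dim}
The sets $\overline{\N_D}$ and $\N_D^\infty$ have dimension at most $l$. The sets $\N_D^0$ and $\N_D^1$ have dimension less than $l$.
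\end{lemm}
\begin{proof}
By \eqref{shrink}, each element of $\N_D$ lies in $S_j=\{(z,v):P_D(z+v/j)=\{z\}\}$ for all large integers $j$. The map $(z,v)\mapsto z+v/j$ is injective on $S_j$. Thus $\N_D$ is covered by countably many sets that inject into $\R^l$, and $\N_D^0$ by countably many sets that inject into $\Sigma_D$. This proves the bounds for $\overline{\N_D}$ and $\N_D^0$.

The set $S=\{(\epsilon z,v,\epsilon):(z,v)\in\N_D,\ \epsilon>0\}$ has dimension at most $l+1$, and $\N_D^\infty\times\{0\}\subseteq\overline S\setminus S$. Hence $\dim\N_D^\infty\le l$.

Finally, let $\theta(z,v)=\sup\{t:z\in P_D(z+tv)\}$, which is at least $1$ on $\N_D^1$. The part of $\N_D^1$ where $\theta>1$ injects into $\Sigma_D$ by \eqref{shrink}. Let $S'$ be the part where $\theta=1$. The map $(z,v,t)\mapsto(z,tv)$ from $S'\times(0,1)$ to $\N_D$ is injective, because $\theta(z,tv)=1/t$. So $\dim S'\le l-1$.
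\end{proof}

\begin{defi}[Regular data]
A point $x\in C$ is \emph{spurious} if there is $u\in P_Q(Ax-b)$ with $p=Ax-b-u\ne0$ and $(x,-A^Tp)\in\N_C$. It is \emph{non-degenerate} if $Ax-b\notin\Sigma_Q$ and, for all small $t>0$, the point $y_t=x-t\nabla f(x)$ lies outside $\Sigma_C$ and the matrix
\begin{equation}\label{nondeg}
I-Z+tHZ,\qquad\text{where } Z=P_C'(y_t),\quad H=\nabla^2f(x),
\end{equation}
is invertible. The data $(A,b)$ are \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] There are no $e\neq0$ and $q\ne0$ with $(e,-A^Tq)\in\N_C^\infty$ and $(Ae,q)\in\N_Q^\infty$.
\item[(R2)] There are no $x$ and $q\ne0$ with $(x,-A^Tq)\in\overline{\N_C}$ and $(Ax-b,q)\in\overline{\N_Q}$.
\item[(R3)] There are finitely many spurious points, and all of them are non-degenerate.
\end{itemize}
\end{defi}

Condition (R2) is the usual transversality at solutions. Condition (R1) is its counterpart at infinity. It does not involve $b$, and it is implied by $C^\infty\cap A^{-1}Q^\infty=\{0\}$.

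\begin{prop}\label{P:generic}
Generic matrices $A$ satisfy {\rm(R1)}, and generic data $(A,b)$ are regular.
\end{prop}
\begin{proof}
Each condition fails on a semi-algebraic set, so it suffices to show that this set is null.

For (R1), consider the tuples $(A,e,v,w,q)$ with $(e,v)\in\N_C^\infty$, $(w,q)\in\N_Q^\infty$, $e\ne0$, $q\ne0$, $Ae=w$ and $A^Tq=-v$. Given $(e,v,w,q)$, the admissible matrices, if any, form an affine space of dimension $(m-1)(n-1)$. So the set of tuples has dimension at most $n+m+(m-1)(n-1)=mn+1$. For fixed $A$, the pairs $(e,w)$ and $(v,q)$ can be multiplied by independent positive numbers. The fibers of the projection to $A$ thus have dimension at least $2$, and its image has dimension at most $mn-1$.

For semi-algebraic sets $S\subseteq\R^{2n}$ and $S'\subseteq\R^{2m}$, put
\[
\mathcal I(S,S')=\{(A,x,v,u,q):(x,v)\in S,\ (u,q)\in S',\ q\ne0,\ A^Tq=-v\}.
\]
Its dimension is at most $\dim S+\dim S'+(m-1)n$. The data violating (R2) form the image of $\mathcal I(\overline{\N_C},\overline{\N_Q})$ under the map to $(A,Ax-u)$. The domain has dimension at most $mn+m$, and the fibers are invariant under positive scaling of $(v,q)$. So the image is null.

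For (R3), let $\pi(A,x,v,u,q)=(A,Ax-u-q)$. A spurious point for $(A,b)$ gives, with $q=p$, an element of $\mathcal I(\N_C,\N_Q)\cap\pi^{-1}(A,b)$. Since $\dim\mathcal I(\N_C,\N_Q)\le mn+m$, this fiber is finite for almost all data. By Lemma \ref{L:dim}, the images of $\mathcal I(\N_C,\N_Q^1)$ and $\mathcal I(\N_C^0,\N_Q)$ under $\pi$ are null. For data outside them, every spurious point satisfies $Ax-b\notin\Sigma_Q$, and $y_t\notin\Sigma_C$ for all small $t$. Here we use that a semi-algebraic condition on $t$ either holds for all small $t>0$ or fails for all small $t>0$.

It remains to consider \eqref{nondeg}. For fixed $t>0$ define
\[
\Phi_t(A,b,y)=y-P_C(y)+tA^T(w-P_Q(w)),\qquad w=AP_C(y)-b .
\]
This map is analytic on the open set where $y\notin\Sigma_C$ and $w\notin\Sigma_Q\cup Q$. Changing $(A,b)$ by $(\dot A,\dot AP_C(y))$ keeps $w$ fixed and changes $\Phi_t$ by $t\dot A^T(w-P_Q(w))$, which can be any vector. So $\Phi_t$ is a submersion. By the parametric transversality theorem, for almost all data, zero is a regular value of $\Phi_{1/j}(A,b,\cdot)$ for every integer $j\ge1$. At a spurious point and for large $j$, the point $y_{1/j}$ is a zero of this map, and the derivative there is \eqref{nondeg}. Hence \eqref{nondeg} is invertible for $t=1/j$ with $j$ large, and therefore for all small $t$.
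\end{proof}

\subsection{Boundedness and Linear Convergence}\label{SS:linear}
We first locate the steps that are short compared with their energy.

\begin{lemm}\label{L:short}
Let $(x_j,u_j,z_j)$ be steps with bounded energies $E_j>0$ and $\norm{s_j}^2/E_j\to0$. If {\rm(R1)} holds, then $x_j$ is bounded. If {\rm(R2)} holds, then every limit point of $x_j$ is a spurious fixed point.
\end{lemm}
\begin{proof}
By \eqref{equiv}, $p_j$ is bounded and eventually non-zero, and $s_j/\norm{p_j}\to0$. Within any subsequence we may assume that $p_j/\norm{p_j}\to q\ne0$. Then $v_j/\norm{p_j}\to-A^Tq$. By \eqref{normals},
\[
(z_j,v_j/\norm{p_j})\in\N_C,\qquad (u_j,p_j/\norm{p_j})\in\N_Q .
\]
If $\norm{x_j}\to\infty$ and $x_j/\norm{x_j}\to e$, then $z_j/\norm{x_j}\to e$ and $u_j/\norm{x_j}\to Ae$, which violates (R1). If $x_j\to x$ and $p_j\to p$, then $x$ is a fixed point. The case $p=0$ violates (R2), so $x$ is spurious.
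\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(i)]
The dichotomy is Proposition \ref{P:all}. Suppose that (R1) holds and $\norm{x^k}\to\infty$. Then $E_k>0$ for all $k$, and Lemma \ref{L:short} gives $\liminf\norm{s^k}^2/E_k>0$. By Lemma \ref{L:descent}, $E_k$ decays geometrically. By \eqref{equiv}, so does $\norm{s^k}$. Thus $x^k$ converges, a contradiction.
\end{proof}

From now on the data are regular, and $X$ denotes the finite set of spurious fixed points for the given $\tau$. The iteration need not be single-valued or Lipschitz near a point of $X$. We therefore linearize the relation between $x$ and $z$, instead of a map from $x$ to $z$.

\begin{lemm}\label{L:local}
Let $x^*\in X$ and $G=\tau I-\nabla^2f(x^*)$. Then $G\succ0$, and there is a $G$-orthogonal splitting $\R^n=V_+\oplus V_-$ with the following properties, where $\chi(\xi)=\norm{\xi_+}_G^2-\norm{\xi_-}_G^2$.
\begin{itemize}
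\item[\rm(a)] Let $(x,u,z)$ and $(x',u',z')$ be steps with $x,z,x',z'$ sufficiently close to $x^*$. Put $\xi=x-x'$ and $\zeta=z-z'$. Then, for all $\alpha\in[\underline\alpha,1]$,
\begin{align}
\norm\xi&\le K\norm{\zeta-\xi},\label{eb}\\
\chi\big((1-\alpha)\xi+\alpha\zeta\big)&\ge\chi(\xi)+c\norm\xi_G^2.\label{cone}
\end{align}
\item[\rm(b)] If $V_+=\{0\}$, then $x^*$ is a strong local minimizer.
\item[\rm(c)] There is $y^*\notin\Sigma_C$ with $P_C(y^*)=x^*$ and $V_+\subseteq\operatorname{range}P_C'(y^*)$.
\end{itemize}
\end{lemm}
\begin{proof}
We have $H=A^T(I-P_Q'(Ax^*-b))A\preceq A^TA$, so $G\succ0$. Fix a small $t<1/\tau$ as in \eqref{nondeg}, and put $y^*=y_t$ and $B=(I-Z)/t+\tau Z$. By \eqref{shrink}, $P_C(y^*)=x^*$.

\emph{Linearization.} Take a step with $x,z$ near $x^*$. Then $v=-\nabla f(x)-\tau(z-x)$, the point $y=z+tv$ is near $y^*$, and \eqref{normals} and \eqref{shrink} give
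\[
z=P_C(y),\qquad \tau x-\nabla f(x)=(y-P_C(y))/t+\tau P_C(y).
\]
By the inverse function theorem, $(x,z)$ is a $C^1$ function of $y$. Its derivative at $y^*$ is the injective map $\eta\mapsto(G^{-1}B\eta,Z\eta)$. Let $\mathcal L$ be the $n$-dimensional range of this map. As the neighborhood of $x^*$ shrinks, the differences $(\xi,\zeta)$ in (a) lie in an arbitrarily thin conic neighborhood of $\mathcal L$.

\emph{The structure of $\mathcal L$.} The matrix $BZ$ is symmetric, and we claim that $BZ\succeq0$. Put $z(\epsilon)=P_C(y^*+\epsilon\eta)$ and $v(\epsilon)=(y^*+\epsilon\eta-z(\epsilon))/t$. By \eqref{kernel}, $\ip{v(\epsilon),\dot z(\epsilon)}=0$. Therefore
\[
\ip{v(0),z(\epsilon)-x^*}=\int_0^\epsilon\ip{v(0)-v(\sigma),\dot z(\sigma)}\,d\sigma=-\frac{\epsilon^2}{2t}\ip{(I-Z)\eta,Z\eta}+o(\epsilon^2).
\]
Since $x^*\in P_C(x^*+v(0)/\tau)$, the left-hand side is at most $\frac\tau2\norm{z(\epsilon)-x^*}^2$. Comparing the terms of order $\epsilon^2$ proves the claim.

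It follows that $\ip{\xi,\zeta'}_G=\ip{B\eta,Z\eta'}$ is a symmetric positive semidefinite bilinear form in $(\xi,\zeta),(\xi',\zeta')\in\mathcal L$. In particular $\norm{\xi+\zeta}_G^2\ge\norm\xi_G^2+\norm\zeta_G^2$ on $\mathcal L$. So $h=\xi+\zeta$ parametrizes $\mathcal L$, and there is a matrix $J$ with
\[
\mathcal L=\{((I-J)h,Jh):h\in\R^n\}.
\]
Symmetry of the form says that $J$ is $G$-self-adjoint, and semidefiniteness says that its spectrum lies in $[0,1]$. Moreover,
\begin{equation}\label{gap}
tG(\xi-\zeta)=(I-Z+tHZ)\eta ,
\end{equation}
so $1/2$ is not an eigenvalue of $J$, by non-degeneracy. Let $V_+$ and $V_-$ be the sums of the eigenspaces with eigenvalues above and below $1/2$. Since $J$ and $Z$ have the same range, (c) holds.

\emph{Proof of (a).} On $\mathcal L$ we have $\norm{\zeta-\xi}_G\ge c\norm h_G$. If $Jh=\mu h$, then $\xi$ and $(1-\alpha)\xi+\alpha\zeta$ are non-negative multiples of $h$, and the second coefficient minus the first equals $\alpha(2\mu-1)$. The corresponding difference of squares has the sign of $2\mu-1$ and absolute value at least $\alpha^2(2\mu-1)^2$. Summing over the eigenspaces gives, on $\mathcal L$,
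\[
\chi\big((1-\alpha)\xi+\alpha\zeta\big)-\chi(\xi)\ge c\norm h_G^2\ge c\big(\norm\xi_G^2+\norm\zeta_G^2\big).
\]
Both inequalities persist, with smaller constants and uniformly in $\alpha$, on a thin conic neighborhood of $\mathcal L$. This proves (a).

\emph{Proof of (b).} If $V_+=\{0\}$, then \eqref{gap} gives
\begin{equation}\label{pos}
\ip{(I-Z+tHZ)\eta,Z\eta}=t\ip{(I-2J)h,Jh}_G>0\qquad\text{whenever }Z\eta\neq0.
\end{equation}
The map $U(x)=P_C(x-t\nabla f(x))$ is smooth near $x^*$ and fixes $x^*$. Its derivative $Z(I-tH)$ is the product of a positive semidefinite and a positive definite matrix, so its eigenvalues are real and non-negative. Let $\mu>0$ be one of them, with eigenvector $a$. Taking $\eta=(I-tH)a$ in \eqref{pos} yields $\mu(1-\mu)\ip{(I-tH)a,a}>0$, so $\mu<1$.

Consequently, for $x$ near $x^*$, the iterates of $U$ converge to $x^*$ and $\norm{U(x)-x}\ge c\norm{x-x^*}$. These iterates form an undamped CQ sequence with $1/t$ in place of $\tau$, whose energies tend to $f(x^*)$. If $x\in C$, its first energy is at most $\Psi(x,u,x)=f(x)$. Lemma \ref{L:descent} now gives $f(x)-f(x^*)\ge c\norm{U(x)-x}^2$, which proves (b).
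\end{proof}

We call $x^*\in X$ \emph{stable} if $V_+=\{0\}$ and \emph{unstable} otherwise. Choose disjoint open balls centered at the points of $X$, so small that Lemma \ref{L:local}(a) applies in each and $f$ is bounded away from zero on them. A step is \emph{near} $x^*$ if $x$ and $z$ both lie in the ball around $x^*$, and \emph{far} if it is near no point of $X$. A \emph{run} is a maximal block of consecutive near steps. Since $x^{k+1}\in[x^k,z^k]$, all steps of a run are near the same point.

\begin{prop}\label{P:runs}
For each $\bar E>0$ there are $N_0$, $K$ and $\rho\in(0,1)$ with the following property. Every sequence with $E_0\le\bar E$ starts with at most $N_0$ far steps and at most $N_0+1$ runs, in some order. Either the last of these runs is infinite, or they are followed by an index $k$ such that
\[
\norm{x^{k+j}-x^*}+\norm{p^{k+j}}\le K\rho^j\qquad(j\ge0)
\]
for a solution $x^*$ of \eqref{SF}.
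\end{prop}
\begin{proof}
By Lemma \ref{L:short}, all far steps with $E\le\bar E$ satisfy $\norm s^2\ge cE$. By Lemma \ref{L:descent}, there is $\rho\in(0,1)$ with $E_{k+1}\le\rho^2E_k$ whenever step $k$ is far. By \eqref{equiv}, all near steps have energy at least some $E_{\min}>0$. So a bounded number $N_0$ of far steps can occur while $E_k\ge E_{\min}$. If this inequality always holds, the last run is infinite. Once $E_k<E_{\min}$, all further steps are far, and \eqref{equiv} gives $\norm{p^{k+j}}+\norm{s^{k+j}}\le K\rho^j$. The estimate follows by summation. The limit is a solution because $C$ and $Q$ are closed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(ii)]
Since $u^k=Ax^k-b-p^k$, only the case of an infinite run near some $x^*\in X$ remains. Comparing with the constant sequence $x^*$ in \eqref{eb} gives $\norm{x^k-x^*}\le K\norm{s^k}\to0$. Hence $E_k\downarrow f(x^*)$. As $f$ is smooth near $x^*$,
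\[
E_k\le\Psi(x^k,u^k,x^*)=f(x^k)+\ip{\nabla f(x^k),x^*-x^k}+\tfrac\tau2\norm{x^*-x^k}^2\le f(x^*)+K\norm{s^k}^2 .
\]
By Lemma \ref{L:descent}, $E_k-f(x^*)$ decays geometrically, and then so do $\norm{s^k}$ and $\norm{x^k-x^*}$. The sequence $u^k$ converges linearly because $P_Q$ is smooth near $Ax^*-b$.
\end{proof}

\subsection{Convergence of the Damped CQ Algorithm to Local Minimizers}
Fix an unstable point $x^*$. Consider the points $x$ from which Algorithm 1, started at iteration $k$, can make $j+1$ consecutive steps near $x^*$. Let $W_{k,j}$ be the closure of this set. Since $\norm\xi_G^2\ge\chi(\xi)$, iterating \eqref{cone} gives
\begin{equation}\label{thin}
\chi(x-x')\le K(1+c)^{-j}\qquad\text{for all }x,x'\in W_{k,j}.
\end{equation}
So every line parallel to a fixed non-zero vector of $V_+$ meets the bounded set $W_{k,j}$ in a set of diameter at most $K(1+c)^{-j/2}$. By Fubini's theorem, there is $\theta\in(0,1)$ such that, for all $k$ and $j$,
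\begin{equation}\label{volume}
\vol W_{k,j}\le K\theta^j .
\end{equation}
In particular $W_k=\bigcap_jW_{k,j}$ is null. Any sequence converging to $x^*$ has $x^k\in W_k$ for some $k$.

In Example \ref{E:max}, an open set is mapped into such a null set. The next lemma shows that any amount of damping prevents this.

\begin{lemm}\label{L:jac}
There is an open semi-algebraic set $\Omega\subseteq\R^n$ with null complement on which \eqref{stepu} and \eqref{stepz} determine $z=T(x)$ uniquely, with $T$ analytic. For each $\alpha\in(0,1)$ there is $\Lambda_\alpha\ge1$ such that $T_\alpha=(1-\alpha)I+\alpha T$ satisfies
\[
\vol\{x\in\Omega:T_\alpha(x)\in S\}\le\Lambda_\alpha\vol S\qquad\text{for all Borel sets }S.
\]
\end{lemm}
\begin{proof}
Let $f$ be analytic near $x$, and let $u\in P_Q(Ax-b)$. The quadratic $\frac12\norm{A\cdot{}-b-u}^2$ touches $f$ from above at $x$. Hence $A^Tp=\nabla f(x)$ and $\nabla^2f(x)\preceq A^TA$. Thus $y(x)=x-\nabla f(x)/\tau$ has a positive definite derivative and is a local diffeomorphism. Let $\Omega$ be the set of such points $x$ with $y(x)\notin\Sigma_C$. Its complement is null, and $T=P_C\circ y$ on it.

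The matrix $T'(x)=P_C'(y(x))\,y'(x)$ has real non-negative eigenvalues. Therefore $\det T_\alpha'\ge(1-\alpha)^n$ on $\Omega$. The fibers of $T_\alpha$ in $\Omega$ are discrete and semi-algebraic, so each has at most $N$ points, for some $N$. The change of variables formula gives the assertion with $\Lambda_\alpha=N(1-\alpha)^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(iii)]
By Lemma \ref{L:jac} and induction, for almost every $x^0$ all iterates lie in $\Omega$, and
\begin{equation}\label{pullback}
\vol\{x^0:x^k\in S\}\le\Lambda_{\alpha_0}\cdots\Lambda_{\alpha_{k-1}}\vol S .
\end{equation}
Take $S=W_k$ for each $k$ and each unstable point. It follows that for almost every $x^0$ the limit is not unstable. By part (ii) it is then a solution or a stable point, and Lemma \ref{L:local}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(iv)]
The energy $E_0$ is at most some $\bar E$ on the given ball. Put $j_k=\lceil K_1(k+\log(1/\beta))\rceil$. By \eqref{volume} and \eqref{pullback}, the probability that $x^k\in W_{k,j_k}$ for some $k$ and some unstable point is at most $K\sum_k\Lambda_\alpha^k\theta^{j_k}$. If $K_1$ is large, this is at most $\beta$ for all $\beta\in(0,1/2)$. Outside this event, a run near an unstable point that starts at iteration $k$ has at most $j_k$ steps.

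Near a stable point $x^*$, inequality \eqref{cone} reads $\norm{x^{k+1}-x^*}_G^2\le(1-c)\norm{x^k-x^*}_G^2$. So a run near $x^*$ either ends, or comes within $\varepsilon$ of $x^*$, after at most $K\log(1/\varepsilon)$ steps.

Put $L=\log(1/(\varepsilon\beta))$. We have shown that a run starting at iteration $k$ ends, or reaches the target, by iteration $K(k+L)$. Apply this to the at most $N_0+1$ runs of Proposition \ref{P:runs}. Within $O(L)$ iterations, the sequence reaches the target or enters the final phase described in that proposition. In the latter case, $K\log(1/\varepsilon)$ further iterations suffice.
\end{proof}

\subsection{Convergence of the Undamped CQ Algorithm to Local Minimizers}
Let $C$ be non-collapsing, and let $\Pi_z$ be the orthogonal projector onto the tangent space $T_zC_0$. Null subsets of $C_0$ are understood with respect to its own volume.

Outside $\Sigma_C$, the map $y\mapsto(P_C(y),y-P_C(y))$ takes values in the $n$-dimensional normal bundle of $C_0$ and has the smooth left inverse $(z,\nu)\mapsto z+\nu$. It is therefore a local diffeomorphism. Hence $P_C$ is a submersion into $C_0$ there. In particular, for $z=P_C(y)$, the symmetric matrix $P_C'(y)$ has range $T_zC_0$ and the same kernel as $\Pi_z$.

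\begin{lemm}\label{L:undamped}
For generic $(A,b)$ and all but finitely many $\tau$, the following holds at almost every $x\in C_0$ with $f(x)>0$. Near $x$, the undamped iteration is single-valued and restricts to a local diffeomorphism of $C_0$.
\end{lemm}
\begin{proof}
The triples $(A,b,\tau)$ for which the assertion fails form a semi-algebraic set. If this set is null, then for generic $(A,b)$ its fiber is a null semi-algebraic subset of $\R$, hence finite. By Fubini's theorem it thus suffices to fix $\tau>0$ and to show that the bad triples $(x,A,b)$ form a null set. In this argument $A$ ranges over all matrices.

Replace $b$ by the coordinate $w=Ax-b\notin Q$. We may assume that $w\notin\Sigma_Q$, and we put $p=w-P_Q(w)\neq0$ and $y=x-A^Tp/\tau$. The map $(x,w,A)\mapsto(x,w,y)$ is a submersion, so we may also assume that $y\notin\Sigma_C$. With $z=P_C(y)$, the triple is then bad exactly when
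\begin{equation}\label{bad}
\Pi_z\big(\tau I-A^T(I-P_Q'(w))A\big)\ \text{ is not injective on }T_xC_0 .
\end{equation}
Suppose that this semi-algebraic condition holds on a set that is not null. Then it holds on a non-empty open set, whose image in the variables $(x,w,y)$ contains a product of non-empty open sets.

Fix $(x,w,y)$ in this product and put $g=\tau(x-y)$. Condition \eqref{bad} is a polynomial equation in $A$ that holds on an open part of the affine space $\{A:A^Tp=g\}$. So it holds on the whole space, in particular at $A=pg^T/\norm p^2$. By \eqref{kernel}, this says that
\[
\Pi_z(\tau I-\sigma gg^T)\ \text{ is not injective on }T_xC_0\quad\text{for }\sigma=d_Q(w)^{-2}.
\]
Now keep $x,y$ fixed and vary $w$. Then $\sigma$ fills an interval, so this polynomial condition on $\sigma$ also holds at $\sigma=0$.

Since $P_C$ is a submersion, we conclude that $\Pi_z$ is not injective on $T_xC_0$ for all $(x,z)$ in a non-empty open subset of $C_0\times C_0$. The analytic function $\det(I-\Pi_x+\Pi_x\Pi_z\Pi_x)$ vanishes on that subset, and hence on the connected manifold $C_0\times C_0$. But it equals $1$ when $x=z$, a contradiction.
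\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(v)]
Take regular data and a value of $\tau$ to which Lemma \ref{L:undamped} applies. Let $x^*$ be unstable and fix $0\neq a\in V_+$. By Lemma \ref{L:local}(c), $x^*\in C_0$ and $a\in T_{x^*}C_0$. Write $C_0$ near $x^*$ as a graph over its tangent space, and consider the curves lying above the lines parallel to $a$. If the ball around $x^*$ was chosen small enough, all chords of these curves within its closure are almost parallel to $a$, so $\chi$ is positive on them. By \eqref{thin}, $\chi(x-x')\le0$ for $x,x'\in W_k$. Each curve therefore meets $W_k$ at most once, and $W_k\cap C_0$ is null in $C_0$.

The first iteration $T:\Omega\to C_0$ is a submersion, so preimages of null sets under it are null. By Lemma \ref{L:undamped}, the same is true for the later iterations on $\{x\in C_0:f(x)>0\}$. An iterate in $C$ with $f=0$ is a solution, and the sequence stays there. By induction, for almost every $x^0$ the sequence either stops at a solution or satisfies $x^k\in C_0\setminus W_k$ for all $k\ge1$. In both cases it does not converge to $x^*$. As there are finitely many unstable points, part (ii) and Lemma \ref{L:local}(b) complete the proof.
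\end{proof}

For example, let $C$ be a set of matrices of bounded rank and let $Q=\{0\}$. The undamped algorithm is then Singular Value Projection \cite{JMD}. For generic measurements $(A,b)$, all but finitely many $\tau>\norm A^2$ and almost every start, it converges linearly to a local minimizer. This requires no restricted isometry property and no lower bound on the number of measurements.

\section{Multiple-Sets Split Feasibility Problems}\label{S:multi}
Let $C\subseteq\R^n$ and $Q_j\subseteq\R^{m_j}$, $1\le j\le r$, be non-empty closed semi-algebraic sets, and suppose we seek $x\in C$ with $A_jx-b_j\in Q_j$ for all $j$. The simultaneous method of \cite[Section 4]{GSV}, with damping added, reads
\[
u_j^k\in P_{Q_j}(A_jx^k-b_j),\qquad
x^{k+1}\in(1-\alpha_k)x^k+\alpha_kP_C\Big(x^k-\frac1\tau\sum_{j=1}^rA_j^T(A_jx^k-b_j-u_j^k)\Big).
\]
This is Algorithm 1 for $Q=Q_1\times\dots\times Q_r$ and the stacked data. Hence, for $\tau>\norm{\sum_jA_j^TA_j}$, all parts of Theorem \ref{T:main} hold with $f(x)=\frac12\sum_jd_{Q_j}^2(A_jx-b_j)$. Genericity now refers to the whole tuple $(A_j,b_j)_{j\le r}$.
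\bigskip

In summary, for generic data the CQ Algorithm converges linearly without any boundedness assumption. After a random initialization, and with damping unless $C$ is non-collapsing, its limit is a local minimizer. The examples of Section \ref{S:alg} show that the genericity, the random initialization and the damping are each needed for general sets. A local minimizer need not solve the SF Problem, so finding a solution still requires further information on $C$ and $Q$.

\end{document}
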